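# A CHARACTERISATION OF THE FAMILIES OF CONVEX FUNCTIONS WHOSE ADDITION PRESERVES SLICE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Let $g_v\to g_w$ be a slice convergent family of closed proper convex functions on a normed space, and let $f$ be a closed convex function with $f+g_w$ proper. We show that adding the $g_v$ preserves the convergence of every net slice converging to $f$ if and only if the $g_v$ are uniformly compactly epi-Lipschitz and $\operatorname{dom}f-\operatorname{dom}g_w$ generates a dense cone. This removes completeness and a dual closure hypothesis from a theorem of Wenczel and Eberhard, and replaces its hypothesis on recession cones by one that is also necessary. If the criterion fails, every proper function $k+g_w$ with $k\ge f$ closed and convex is a limit of such sums. For sequences in Banach spaces, a weaker condition of sequential normal compactness is necessary and sufficient for the sum theorem to hold at all $f$ satisfying the cone condition.

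## 1. INTRODUCTION

Slice convergence extends Mosco convergence to non-reflexive spaces while keeping Young–Fenchel conjugation bi-continuous [1]. It is weak enough to accommodate finite-dimensional approximation, but it does not in general pass through addition. Let $\Gamma(X)$ denote the closed proper convex functions on a normed space $X$. Suppose that $f_v\to f_w$ and $g_v\to g_w$ in $\Gamma(X)$ as $v\to w$ in a topological space $W$. A "sum theorem" gives conditions under which $f_v+g_v\to f_w+g_w$.

In finite dimensions, McLinden and Bergstrom [10] showed that a condition on the domains of the limits suffices. Lahrache [9] treated normed spaces, with the $g_v$ uniformly bounded above near a point of $\operatorname{dom}f_w$. A more general hypothesis, due to Penot [11] (see [13, Corollary 4.4]), is that for some $\delta,\mu>0$ and all $v$ near $w$,
$$\delta B\subseteq (\{g_v\le\mu\}\cap\mu B)-(\{f_v\le\mu\}\cap\mu B),\tag{1.1}$$
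where $B$ is the closed unit ball. Uniform conditions of this kind, and versions relative to subspaces, underlie the later work of Zălinescu [15], El Hajioui and Mentagui [6], and Wenczel and Eberhard [14]. They involve both approximating families at once.

The main theorem of Wenczel and Eberhard [13, Theorem 4.11] instead constrains only one family and the two limits. It assumes that $X$ is a Banach space, that for some $r>0$ and compact $H$ the recession cones satisfy
$$rB\subseteq\operatorname{rec}g_v-H\quad\text{for all $v$ near $w$},\tag{1.2}$$
that
$$\overline{\operatorname{cone}}\,(\operatorname{dom}f_w-\operatorname{dom}g_w)=X,\tag{1.3}$$
and that the weak\* and strong lower closures of $f_w^*\,\square\, g_w^*$ coincide. In infinite dimensions, (1.2) excludes every function with a nonempty bounded level set.

We determine the best possible theorem of this type. The correct replacement for (1.2) is that, for some $r,\mu>0$ and compact $H$,
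$$rB\subseteq\{g_v\le\mu\}-H\quad\text{for all $v$ near $w$}.\tag{1.4}$$
In any normed space, (1.3) and (1.4) alone yield the sum theorem. If a codimension does not drop, the closed cone in (1.3) need only be a subspace (Theorem 4.1).

Our main result, Theorem 4.2, adds the converse. If $f_w+g_w$ is proper and either (1.3) or (1.4) fails, then the sum theorem fails for some net converging to $f_w$. Indeed, the sums can be made to converge to any proper $k+g_w$ with $f_w\le k\in\Gamma(X)$. The negative results known to us, such as [1, Exercise 8.1.6] and those of [4], exhibit particular pairs of sequences. Here $\{g_v\}$ and $f_w$ are prescribed.

For sequences in separable spaces or reflexive Banach spaces the criterion is the same. In particular this settles the question for Mosco convergence in reflexive spaces. In a general Banach space, a weaker condition than (1.4) is necessary and sufficient for the sequential sum theorem to hold at all limits satisfying (1.3) (Theorem 4.4).

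Compactly epi-Lipschitz sets were introduced by Borwein and Strójwas [3], and the convex ones were characterised in [2]. For a single set, Fabian and Mordukhovich [8] compared this property with sequential normal compactness. Our sufficiency proofs verify (1.1) or its relative form, and we claim no novelty for the passage from there to convergence. We were unable to consult the texts of [14, 15], which may overlap with Theorem 4.1. We know of no earlier version of the converses.

## 2. PRELIMINARIES

Throughout, $X\ne\{0\}$ is a real normed space, and $X\times\mathbb R$ has the box norm, with closed unit ball $\mathbb B$. The indicator and support functions of $A$ are $\delta_A$ and $S(A,\cdot)$, with $S(\emptyset,\cdot)=-\infty$, and $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$. A polytope is the convex hull of a nonempty finite set. We abbreviate
$$[f]_\mu:=\{x\mid f(x)\le\mu,\ \|x\|\le\mu\},\qquad X_v:=\overline{\operatorname{span}}\,(\operatorname{dom}f_v-\operatorname{dom}g_v).$$

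"For $v$ near $w$" means for all $v$ in some neighbourhood of $w$, including $w$ itself. Nets and sequences are regarded as families by adjoining a point $\infty$ to the index set.

By the separation theorem, a closed convex set $D$ satisfies
$$\delta B\subseteq D\iff S(D,x^*)\ge\delta\ \text{ whenever }\|x^*\|=1.\tag{2.1}$$
This applies to the difference of a closed convex set and a polytope, which is closed whether or not $X$ is complete.

We use the following form of slice convergence (see [1] and [13, Section 3]).

**DEFINITION 2.1:** A family $\{f_v\}_{v\in W}$ in $\Gamma(X)$ *slice converges* to $f_w$, written $f_v\to f_w$, if both of the following hold.

**(L)** For each $x\in\operatorname{dom}f_w$ and $\varepsilon>0$, and for $v$ near $w$, there is $x'$ with $\|x'-x\|<\varepsilon$ and $f_v(x')<f_w(x)+\varepsilon$.

**(U)** For each continuous affine $a\le f_w$ and $\rho,\varepsilon>0$, we have $f_v\ge a-\varepsilon$ on $\rho B$ for $v$ near $w$.

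Sets converge when their indicators do.

**LEMMA 2.1.** *If $f_v\to f_w$, then for all $\mu>0$ and $x^*\in X^*$,*
$$\limsup_{v\to w}S([f_v]_\mu,x^*)\le S([f_w]_{\mu+1},x^*).$$

PROOF: Take a real $c>S([f_w]_{\mu+1},x^*)$ and put $K=\{x\in\mu B\mid x^*(x)\ge c\}$. It suffices to show that $f_v>\mu$ on $K$ for $v$ near $w$, and we may assume $K\neq\emptyset$.

If $(y,t)\in\operatorname{epi}f_w$ is within distance $1$ of a point of $K\times\{\mu\}$, then $y\in[f_w]_{\mu+1}$. By the choice of $c$, these two convex sets are therefore a positive distance apart. Hence there are $y^*\in X^*$ and $s\ge0$ with
$$\sup\{y^*(y)-st\mid (y,t)\in\operatorname{epi}f_w\}<\inf_K y^*-s\mu .$$
As $K$ is bounded, we may add to $(y^*,s)$ a small positive multiple of $(y_0^*,1)$, where $y_0^*\in\operatorname{dom}f_w^*$, and then rescale so that $s=1$. The affine minorant $a=y^*-f_w^*(y^*)$ then satisfies $\inf_Ka>\mu$. Now apply (U). ∎

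The next lemma is the known sum theorem under uniform interiority (compare [6, 11, 13, 14, 15]). We prove the form that we need.

**LEMMA 2.2.** *Let $f_v\to f_w$ and $g_v\to g_w$. Suppose that for some $\delta,\mu>0$,*
$$\delta B\cap X_v\subseteq[g_v]_\mu-[f_v]_\mu\quad\text{for $v$ near $w$}.\tag{2.2}$$
*Then $f_v+g_v$ is proper for $v$ near $w$, and $f_v+g_v\to f_w+g_w$. Moreover $(f_w+g_w)^*=f_w^*\,\square\,g_w^*$.*

PROOF: Properness holds because $0$ belongs to the left side of (2.2).

For (L), let $x\in\operatorname{dom}(f_w+g_w)$ and $\varepsilon>0$. For $v$ near $w$ choose $x',y'$ within $\varepsilon$ of $x$, with $f_v(x')<f_w(x)+\varepsilon$ and $g_v(y')<g_w(x)+\varepsilon$. By (2.2),
$$\frac{\delta}{2\varepsilon}(x'-y')=q-p\quad\text{for some } p\in[f_v]_\mu,\ q\in[g_v]_\mu.$$
With $t=2\varepsilon/(\delta+2\varepsilon)$, the point $x'':=(1-t)x'+tp=(1-t)y'+tq$ satisfies
$$\|x''-x\|\le\varepsilon+t(\mu+\|x\|),\qquad (f_v+g_v)(x'')\le(1-t)\big((f_w+g_w)(x)+2\varepsilon\big)+2t\mu.$$
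Since $t\to0$ as $\varepsilon\to0$, this proves (L).

For (U), let $a\le f_w+g_w$ be continuous and affine. The convex function
$$\theta(z)=\inf_x\{f_w(x)-a(x)+g_w(x+z)\}\qquad(z\in X_w)$$
is bounded above near $0$, and $\theta(0)\ge0$. It therefore has a continuous subgradient at $0$, which extends to some $z^*\in X^*$. Thus
$$f_w(x)-a(x)+g_w(y)\ge z^*(y-x)\quad\text{for all }x,y\in X.$$
It follows that $a_2:=z^*+\inf(g_w-z^*)$ is an affine minorant of $g_w$ and that $a-a_2\le f_w$. This splitting gives the conjugate formula. Applying (U) to $a-a_2$ and to $a_2$ gives (U) for the sums. ∎

## 3. UNIFORMLY COMPACTLY EPI-LIPSCHITZ FAMILIES

We first express (1.3) and (1.4) together as a single condition on polytopes. We then examine what follows when it holds and when it fails.

**DEFINITION 3.1:** The family $\{g_v\}$ is *uniformly compactly epi-Lipschitz* (uniformly CEL) if (1.4) holds for some $r,\mu>0$ and compact $H\subseteq X$.

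Since $H$ is bounded, we may replace $\{g_v\le\mu\}$ in (1.4) by $[g_v]_\mu$ after increasing $\mu$.

**REMARK 3.1.** If $g_v\to g_w$, then (1.2) implies (1.4). Take $y\in\operatorname{dom}g_w$ and $\mu>\max\{g_w(y),0\}$. For $v$ near $w$ there is $y_v\in\{g_v\le\mu\}$ with $\|y_v-y\|\le r/2$. Since $y_v+\operatorname{rec}g_v\subseteq\{g_v\le\mu\}$, we obtain $\frac r2B\subseteq\{g_v\le\mu\}-(y+H)$.

Condition (1.4) also holds under Lahrache's hypothesis, with $H$ a singleton, and for every convergent family in finite dimensions.

**LEMMA 3.1.** *Let $g_v\to g_w$, and let $C\subseteq X$ be nonempty and convex. The following are equivalent:*

1. *$\{g_v\}$ is uniformly CEL and $\overline{\operatorname{cone}}\,(C-\operatorname{dom}g_w)=X$;*
2. *there are a polytope $P\subseteq C$ and $\delta,\mu>0$ such that*
$$\delta B\subseteq[g_v]_\mu-P\quad\text{for $v$ near $w$}.\tag{3.1}$$

PROOF: Clearly (2) implies (1). Assume (1), so that $rB\subseteq[g_v]_\mu-H$ for $v$ near $w$, and fix $x_0\in C$. Cover the compact set $x_0-H$ by finitely many balls of radius $r/4$ with centres
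$$\lambda_i(y_i-x_i),\qquad\lambda_i>0,\quad y_i\in\operatorname{dom}g_w,\quad x_i\in C\quad(1\le i\le m).$$
Put $\Lambda=\max_i\lambda_i$ and $P=\operatorname{co}\{x_0,\dots,x_m\}$. After increasing $\mu$, (L) gives $d(y_i,[g_v]_\mu)\le r/(4\Lambda)$ for all $i$ and for $v$ near $w$.

Fix such a $v$ and a unit vector $x^*$, and put $s=S([g_v]_\mu-P,x^*)$. Then $x^*(y_i-x_i)\le s+r/(4\Lambda)$, so
$$S(x_0-H,x^*)\le\Lambda\max\{s,0\}+r/2.$$
Since $rB\subseteq([g_v]_\mu-x_0)+(x_0-H)$, it follows that $r\le s+\Lambda\max\{s,0\}+r/2$. Hence $s\ge r/(2+2\Lambda)$, and (2.1) yields (3.1). ∎

**REMARK 3.2.** Suppose these conditions fail. By (2.1), for every polytope $P\subseteq C$, all $\delta,\mu>0$ and every neighbourhood $V$ of $w$, there are $v\in V$ and a unit vector $x^*$ with
$$S([g_v]_\mu,x^*)<\min_Px^*+\delta.\tag{3.2}$$
If $W=\mathbb N\cup\{\infty\}$ and $w=\infty$, then $v$ can be chosen finite. Otherwise the inclusion in (3.1) would hold for all large finite indices, and Lemma 2.1 would extend it to $\infty$, with $\mu+1$ in place of $\mu$.

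**LEMMA 3.2.** *Let $f_v\to f_w$ and $g_v\to g_w$. Suppose that $\{g_v\}$ is uniformly CEL and that $\overline{\operatorname{cone}}\,(\operatorname{dom}f_w-\operatorname{dom}g_w)=X_w$. Then $X_w$ has a finite-dimensional complement $Y$, and for some $\delta,\mu>0$,*
$$\delta B\subseteq[g_v]_\mu-[f_v]_\mu+Y\quad\text{for $v$ near $w$}.\tag{3.3}$$
*In particular $X_v+Y=X$ for such $v$.*

PROOF: For $x_0\in\operatorname{dom}f_w$, (1.4) gives $rB\subseteq X_w+(x_0-H)$. Thus $X/X_w$ is locally compact, hence finite-dimensional. Let $Y$ be a complement of $X_w$.

Lemma 3.1 applies to $C=\operatorname{dom}f_w+Y$. It gives $2\delta B\subseteq[g_v]_\mu-P$ for $v$ near $w$, where $P$ is the convex hull of finitely many points $x_i+e_i$ with $x_i\in\operatorname{dom}f_w$ and $e_i\in Y$. After increasing $\mu$, (L) provides $x_{i,v}\in[f_v]_\mu$ within $\delta$ of $x_i$, for $v$ near $w$.

Put $P_v=\operatorname{co}\{x_{i,v}+e_i\}\subseteq[f_v]_\mu+Y$. The support function of $[g_v]_\mu-P_v$ is at least $\delta$ on the unit sphere, and (2.1) gives (3.3). ∎

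The converse rests on the following construction. We generate a function from two finite sets of points, and push one of them across a hyperplane given by (3.2). The displaced points still serve to approximate $f$, but they have almost no effect on the sum.

**LEMMA 3.3.** *Let $g_v\to g_w$, and let $f,k\in\Gamma(X)$ be such that $k\ge f$ and $h:=k+g_w$ is proper. Suppose the conditions of Lemma 3.1 fail for $C=\operatorname{dom}f$. Let $A\subseteq\operatorname{dom}f$ and $Q\subseteq\operatorname{dom}h$ be nonempty and finite, let $0<\varepsilon<1$, and let $V$ be a neighbourhood of $w$. Then there are $v\in V$ and $\varphi\in\Gamma(X)$ such that:*

1. *$d((p,f(p)),\operatorname{epi}\varphi)\le\varepsilon$ for $p\in A$;*
2. *$\operatorname{epi}\varphi\subseteq\operatorname{epi}f+\varepsilon\mathbb B$;*
3. *$d((q,h(q)),\operatorname{epi}(\varphi+g_v))\le\varepsilon$ for $q\in Q$;*
4. *each $(x,t)\in\operatorname{epi}(\varphi+g_v)$ with $t\le1/\varepsilon$ lies in $\operatorname{epi}h+\varepsilon\mathbb B$.*

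*If $f$ and $k$ are indicators, $\varphi$ is the indicator of a polytope. For a sequence, $v$ can be chosen finite.*

PROOF: Put $K=\operatorname{co}Q\subseteq\operatorname{dom}h$. For each $z\in K$ there are $\rho_z\in(0,\varepsilon)$ and a neighbourhood $V_z$ of $w$ such that
$$k\ge k(z)-\varepsilon/4\quad\text{and}\quad g_v\ge g_w(z)-\varepsilon/4\qquad\text{on }z+\rho_zB,\ \text{for }v\in V_z.$$
The first inequality holds by lower semicontinuity. The second follows from (U), applied to an affine minorant of $g_w$ exceeding $g_w(z)-\varepsilon/8$ at $z$.

Cover $K$ by finitely many balls $z+\frac12\rho_zB$. Let $\eta<\varepsilon/2$ be the least of their radii, and let $V_1$ be the intersection of $V$ with the corresponding $V_z$. If $v\in V_1$, $z'\in K$ and $\|x-z'\|\le\eta$, then one of the centres $z$ satisfies
$$\|x-z\|\le\varepsilon,\qquad h(z)\le k(z')+g_v(x)+\varepsilon/2.\tag{3.4}$$

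Let $M$ bound $\|p\|$, $|f(p)|$, $\|q\|$ and $|k(q)|$ for $p\in A$ and $q\in Q$. Put $\mu=M+1/\varepsilon$, and choose $\delta>0$ with
$$\delta+\frac{4\delta}{\varepsilon}(2M+1)\le\eta.\tag{3.5}$$
By (L) we may shrink $V_1$ so that for $v\in V_1$ and $q\in Q$ there is $q_v$ with $\|q_v-q\|\le\delta$ and $g_v(q_v)\le g_w(q)+\delta$.

Since $k\ge f$, the polytope $P=\operatorname{co}(A\cup Q)$ lies in $\operatorname{dom}f$. Choose $v\in V_1$ and $x^*$ as in Remark 3.2. Put $m=\min_Px^*$, and take $u\in B$ with $x^*(u)\ge1/2$. Define
$$\varphi(x)=\min\Big\{\sum_{p\in A}\lambda_pf(p)+\sum_{q\in Q}\nu_qk(q)\ \Big|\ x=\sum_{p\in A}\lambda_p(p+\varepsilon u)+\sum_{q\in Q}\nu_qq_v\Big\},$$
where the weights are nonnegative with total sum $1$, and $\min\emptyset=+\infty$.

The epigraph of $\varphi$ is the sum of the upward vertical ray and the convex hull of the points $(p+\varepsilon u,f(p))$ and $(q_v,k(q))$. All these points lie in $\operatorname{epi}f+\varepsilon\mathbb B$. Thus $\varphi\in\Gamma(X)$, and (1) and (2) hold. Also $(\varphi+g_v)(q_v)\le h(q)+\delta$, which gives (3).

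For (4), let $\varphi(x)+g_v(x)\le t\le1/\varepsilon$. Take weights attaining $\varphi(x)$ and put $\lambda=\sum_p\lambda_p$. Since $\|x\|\le M+1$ and $\varphi(x)\ge-M$, we have $x\in[g_v]_\mu$. By (3.2),
$$m+\delta>x^*(x)\ge m+\lambda\varepsilon/2-\delta,$$
so $\lambda<4\delta/\varepsilon$. Fix $q_0\in Q$ and put $z'=\lambda q_0+\sum_q\nu_qq\in K$. By (3.5) and convexity,
$$\|x-z'\|\le\lambda(2M+1)+\delta\le\eta,\qquad k(z')\le\varphi(x)+2M\lambda\le\varphi(x)+\varepsilon/2.$$
Now (3.4) gives $z$ with $\|x-z\|\le\varepsilon$ and $h(z)\le t+\varepsilon$, as required. ∎

## 4. SUM THEOREMS AND THEIR CONVERSES

We begin with sufficiency, in a form that allows the domains to lie in proper subspaces.

**THEOREM 4.1.** *Let $X$ be a normed space, and let $f_v\to f_w$ and $g_v\to g_w$ in $\Gamma(X)$. Assume that:*

1. *$\{g_v\}$ is uniformly CEL;*
2. *$\overline{\operatorname{cone}}\,(\operatorname{dom}f_w-\operatorname{dom}g_w)$ is a subspace;*
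3. *$\operatorname{codim}X_v\ge\operatorname{codim}X_w$ for $v$ near $w$.*

*Then $f_v+g_v$ is proper for $v$ near $w$, and $f_v+g_v\to f_w+g_w$. In particular this holds under (1.3) and (1.4).*

PROOF: The subspace in (2) is $X_w$, so Lemma 3.2 applies. For $v$ near $w$ we have $X_v+Y=X$, whence
$$\operatorname{codim}X_v=\operatorname{codim}X_w-\dim(X_v\cap Y).$$
By (3), $X_v\cap Y=\{0\}$. When a point of $\delta B\cap X_v$ is decomposed according to (3.3), its $Y$-component lies in $X_v$ and so vanishes. Thus (2.2) holds, and Lemma 2.2 applies. ∎

**REMARK 4.1.** By Remark 3.1, this contains [13, Theorem 4.11]. By the last assertion of Lemma 2.2, the closure hypothesis of that theorem follows from its other hypotheses.

The use of a complement meeting each $X_v$ trivially comes from the epi-distance sum theorem of Eberhard and Wenczel [5]. Hypothesis (3) cannot be omitted: consider two distinct lines through the origin of $\mathbb R^2$ that tend to a common limit.

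**DEFINITION 4.1:** Let $g_v\to g_w$, and let $f\in\Gamma(X)$ with $f+g_w$ proper. The family $\{g_v\}$ is *sum-stable at $f$* if, for all nets $v_\beta\to w$ and $f_\beta\to f$, the sums $f_\beta+g_{v_\beta}$ are eventually proper and slice converge to $f+g_w$.

Likewise, a sequence $g_n\to g$ with $f+g$ proper is *sequentially sum-stable at $f$* if, for every sequence $f_n\to f$, the sums $f_n+g_n$ are eventually proper and slice converge to $f+g$.

The following is our main result.

**THEOREM 4.2.** *Let $X$ be a normed space, let $g_v\to g_w$ in $\Gamma(X)$, and let $f\in\Gamma(X)$ with $f+g_w$ proper. Then $\{g_v\}$ is sum-stable at $f$ if and only if*
$$\{g_v\}\text{ is uniformly CEL}\quad\text{and}\quad\overline{\operatorname{cone}}\,(\operatorname{dom}f-\operatorname{dom}g_w)=X.\tag{4.1}$$
*If (4.1) fails, then for every $k\in\Gamma(X)$ with $k\ge f$ and $k+g_w$ proper, there are nets $v_\beta\to w$ and $f_\beta\to f$ such that*
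$$f_\beta+g_{v_\beta}\to k+g_w .$$
*If $X$ is separable and the family is a sequence, $(g_{v_\beta})$ can be taken to be a subsequence. In that case (4.1) is also equivalent to sequential sum-stability at $f$.*

PROOF: Condition (4.1) is inherited by every net $(g_{v_\beta})$ with $v_\beta\to w$. It therefore implies sum-stability, by Theorem 4.1.

Suppose (4.1) fails, and put $h=k+g_w$. Direct the quadruples $\beta=(A,Q,\varepsilon,V)$ of Lemma 3.3 by increasing $A,Q$ and decreasing $\varepsilon,V$. Let $v_\beta$ and $f_\beta=\varphi$ be given by that lemma. Then $v_\beta\to w$, and properties (1) and (3) give (L) for $f_\beta\to f$ and for $f_\beta+g_{v_\beta}\to h$.

Let $a\le h$ be affine with Lipschitz constant $L$, and let $\rho>0$. Once $1/\varepsilon\ge\sup_{\rho B}a$, property (4) gives
$$f_\beta+g_{v_\beta}\ge a-(1+L)\varepsilon\quad\text{on }\rho B.$$
This proves (U) for the sums. Property (2) gives (U) for $f_\beta$ in the same way. The choice $k=f+1$ shows that the family is not sum-stable at $f$.

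Finally, let $X$ be separable and let the family be a sequence. Choose increasing finite sets $A_j\subseteq\operatorname{dom}f$ and $Q_j\subseteq\operatorname{dom}h$ so that the points of the graphs of $f$ and $h$ lying over $\bigcup_jA_j$ and $\bigcup_jQ_j$ are dense in those graphs. Apply Lemma 3.3 inductively to $A_j$, $Q_j$ and $\varepsilon=1/(j+1)$. This gives indices $n_1<n_2<\cdots$ and functions $f_{n_j}$, and the same estimates yield $f_{n_j}\to f$ and $f_{n_j}+g_{n_j}\to h$. Setting $f_n=f$ at the remaining indices proves the last assertion. ∎

**REMARK 4.2.** For sets, this describes all possible limits. Let $D_v\to D_w$, and let $C$ be a closed convex set meeting $D_w$. Consider the nonempty slice limits of $C_\beta\cap D_{v_\beta}$, where $C_\beta\to C$ and $v_\beta\to w$. By (L) and (U), each lies in $C\cap D_w$. Either $C\cap D_w$ is the only such limit, or every nonempty closed convex subset of $C\cap D_w$ occurs, even with polytopes $C_\beta$.

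For subspaces, [13, Corollary 4.13] requires all the annihilators of one family to lie in a fixed finite-dimensional space. Only their dimension matters.

**COROLLARY 4.3.** *Let $N_v\to N_w$ be closed subspaces of a normed space. Then $\{\delta_{N_v}\}$ is uniformly CEL if and only if $\operatorname{codim}N_v=\operatorname{codim}N_w<\infty$ for $v$ near $w$. In that case $M_v\cap N_v\to M_w\cap N_w$ for all closed subspaces $M_v\to M_w$ with $M_w+N_w$ dense.*

PROOF: Suppose that $d=\operatorname{codim}N_w<\infty$. Take a basis $x_1^*,\dots,x_d^*$ of $N_w^\perp$ and biorthogonal vectors $e_1,\dots,e_d$. By (U),
$$\operatorname{dist}(x_i^*,N_v^\perp)=\|x_i^*|_{N_v}\|\to0,$$
so there are $x_{i,v}^*\in N_v^\perp$ converging in norm to $x_i^*$. The matrices $(x_{i,v}^*(e_j))$ tend to the identity. Hence $\operatorname{codim}N_v\ge d$ near $w$.

If equality holds, then $N_v=\bigcap_i\ker x_{i,v}^*$. Inverting these matrices shows that each $x\in B$ differs from a point of $N_v$ by a combination of the $e_j$ with uniformly bounded coefficients. This is (1.4).

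Conversely, under (1.4), Lemma 3.2 with $f_v=\delta_{\{0\}}$ gives $\operatorname{codim}N_v\le\operatorname{codim}N_w<\infty$ near $w$. The first paragraph then gives equality. The last assertion follows from Theorem 4.1. ∎

We now consider sequences in spaces that need not be separable. The next definition adapts to sequences of functions the property of sets studied in [8].

**DEFINITION 4.2:** A slice convergent sequence $(g_n)$ is *sequentially normally compact* (SNC) if there do not exist indices $n_1<n_2<\cdots$ and a weak\* null sequence of unit vectors $x_j^*$ such that
$$S([g_{n_j}]_j,x_j^*)<1/j\quad\text{for all }j.\tag{4.2}$$

Property (4.2) survives passing to a subsequence and relabelling. It can be arranged in this way whenever $\limsup_jS([g_{n_j}]_j,x_j^*)\le0$. A uniformly CEL sequence is SNC, because $r\le S([g_{n_j}]_j,x_j^*)+S(-H,x_j^*)$ for large $j$ and the last term tends to $0$.

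**THEOREM 4.4.** *Let $X$ be a Banach space and let $g_n\to g$ in $\Gamma(X)$.*

1. *The sequence $(g_n)$ is SNC if and only if, for every $f\in\Gamma(X)$ with*
$$\overline{\operatorname{cone}}\,(\operatorname{dom}f-\operatorname{dom}g)=X,\tag{4.3}$$
*the sum $f+g$ is proper and $(g_n)$ is sequentially sum-stable at $f$.*
2. *Suppose that $X$ is separable or contains no isomorphic copy of $\ell^1$. Let $f\in\Gamma(X)$ with $f+g$ proper. Then $(g_n)$ is sequentially sum-stable at $f$ if and only if it is SNC and (4.3) holds.*
3. *If $X$ is separable or reflexive, $(g_n)$ is SNC if and only if it is uniformly CEL.*

PROOF: We shall use the following test for failure. If $f+g$ is proper, $f_n\to f$, and
$$\operatorname{dom}f_{n_j}\cap[g_{n_j}]_j=\emptyset\quad\text{for all large }j,\tag{4.4}$$
then $f_n+g_n\not\to f+g$. Otherwise (L) would give a bounded sequence $(x_j)$ with $(f_{n_j}+g_{n_j})(x_j)$ bounded above. By (U), $f_{n_j}(x_j)$ is bounded below, so $x_j\in[g_{n_j}]_j$ eventually, contradicting (4.4). In applying the test we define only the $f_{n_j}$, and put $f_n=f$ elsewhere.

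**1.** Assume that $(g_n)$ is SNC, that (4.3) holds, and that $f_n\to f$. We claim that for some $\delta,\mu>0$,
$$S([g_n]_\mu-[f_n]_\mu,x^*)\ge\delta\quad\text{for all unit }x^*\text{ and all large }n.\tag{4.5}$$
If not, there are increasing $n_j$ and unit vectors $x_j^*$ with $S([g_{n_j}]_j-[f_{n_j}]_j,x_j^*)<1/j$. By (L), the closed cone
$$\{z\mid\limsup_jx_j^*(z)\le0\}$$
contains $\operatorname{dom}g-\operatorname{dom}f$. It therefore equals $X$, so $(x_j^*)$ is weak\* null. Using (L) again, $\liminf_jS([f_{n_j}]_j,-x_j^*)\ge0$. Hence $\limsup_jS([g_{n_j}]_j,x_j^*)\le0$, contradicting SNC.

By Lemma 2.1, (4.5) also holds for the limit functions once $\mu$ is increased by $1$. Thus, for all large $n\le\infty$, the closure of $D_n=[g_n]_\mu-[f_n]_\mu$ contains $\delta B$.

We remove the closure by the usual series argument. Given $z_0\in\frac\delta2B$, choose inductively $q_i\in[g_n]_\mu$ and $p_i\in[f_n]_\mu$ such that $z_i:=2z_{i-1}-(q_i-p_i)\in\frac\delta2B$. By completeness,
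$$z_0=\sum_{i\ge1}2^{-i}q_i-\sum_{i\ge1}2^{-i}p_i\in D_n.$$
Lemma 2.2 now applies.

Conversely, suppose (4.2) holds. Take $f=0$, and let $f_{n_j}$ be the indicator of $\{x_j^*\ge1/j\}$. The distance from any $x$ to this half-space is at most $|x_j^*(x)|+1/j$, which gives (L). Condition (U) is trivial, and (4.4) holds.

**2.** Sufficiency is part 1. Necessity for separable $X$ follows from Theorem 4.2. Let $X$ contain no copy of $\ell^1$.

If (4.3) fails, there is a unit vector $x^*$ with $S(\operatorname{dom}g,x^*)\le c:=\inf_{\operatorname{dom}f}x^*$. By Lemma 2.1, choose increasing $n_j$ with $S([g_{n_j}]_j,x^*)<c+1/j$. Take $u$ with $x^*(u)=1$. The translates $f_{n_j}=f(\cdot-u/j)$ converge to $f$ and satisfy (4.4).

Suppose next that (4.2) holds. Choose $z_j\in B$ with $x_j^*(z_j)>3/4$. By Rosenthal's theorem [12], every bounded sequence in $X$ has a weakly Cauchy subsequence. We may thus assume that $(z_j)$ is weakly Cauchy and, thinning further, that $|x_j^*(z_{j-1})|<1/4$. The vectors
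$$u_j=\frac{z_j-z_{j-1}}{x_j^*(z_j-z_{j-1})}\qquad(j\ge2)$$
are bounded and weakly null, and $x_j^*(u_j)=1$. Put $T_jx=x+(1/j-x_j^*(x))u_j$. For large $j$, define $f_{n_j}$ by
$$\operatorname{epi}f_{n_j}=\operatorname{cl}\{(T_jx,t)\mid(x,t)\in\operatorname{epi}f,\ |x_j^*(x)|\le1\},$$
a nonempty convex set.

If $a\le f$ is affine with linear part $y^*\in X^*$, then $f_{n_j}\ge a-2|y^*(u_j)|$. Hence $f_{n_j}\in\Gamma(X)$ and (U) holds. Since $x_j^*(x)\to0$ and $T_jx\to x$ for each $x$, (L) holds as well. Finally $\operatorname{dom}f_{n_j}\subseteq\{x_j^*=1/j\}$, which gives (4.4).

**3.** For separable $X$, combine part 1 with Theorem 4.2 at $f=0$.

Let $X$ be reflexive, and suppose $(g_n)$ is not uniformly CEL. By (L), there is $c>0$ with $[g_n]_c\ne\emptyset$ for all $n\ge c$. For $j\ge c$, let $E_j$ be the set of unit vectors $x^*$ such that $S([g_n]_j,x^*)<1/j$ for some $n\ge j$.

Given a nonempty finite $F\subseteq X$ and $R>0$, apply Remark 3.2 with $C=X$ and $P=\operatorname{co}(RF\cup-RF)$. This gives $n\ge j$ and a unit vector $x^*$ with
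$$-c\le S([g_n]_j,x^*)<1/j-R\max_F|x^*|.$$
As $F$ and $R$ are arbitrary, $0$ lies in the weak closure of $E_j$.

By Kaplansky's theorem (see [7]), a point in the weak closure of a subset of a Banach space lies in the weak closure of a countable subset of it. Choose such a subset of each $E_j$. Their closed linear span is separable and reflexive, so its unit ball is weakly metrisable. We may therefore select $x_j^*\in E_j$ tending weakly to $0$. A subsequence satisfies (4.2), so $(g_n)$ is not SNC. ∎

Neither part 2 nor part 3 holds in all Banach spaces. The first example below is in the spirit of [8].

**EXAMPLE 4.1.** Let $X$ be the space of bounded, countably supported functions on an uncountable set, with the supremum norm. Let $g_n=g=\delta_{X_+}$, where $X_+$ is the positive cone.

The members of a compact set $H$ all vanish outside one countable set. So $X_+-H$ contains no ball about $0$, and (1.4) fails.

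Suppose (4.2) held. Choose $z_j\in B$ with $x_j^*(z_j)>1/2$, and let $e$ be the characteristic function of the union of their supports. Then $e+z_j\in[g]_2$, so $x_j^*(e)+1/2<1/j$ for $j\ge2$. This is impossible for a weak\* null sequence.

Thus $(g_n)$ is sequentially sum-stable at every $f$ satisfying (4.3), although it is sum-stable at no $f$.

**EXAMPLE 4.2.** Let $I$ be the set of null sequences $\gamma=(\gamma_n)$ in $[0,1]$, and let $X=\ell^1(I)$. The functionals $\phi_n(x)=\sum_\gamma x(\gamma)\gamma_n$ have norm $1$ and are weak\* null. The indicators $g_n$ of $\{\phi_n\ge0\}$ converge to $0$, and the functionals $-\phi_n$ show that $(g_n)$ is not SNC. We show that it is nevertheless sequentially sum-stable at $f=\delta_{X_+}$.

Let $f_n\to f$, and put $\eta_n=\sup\{\|x^-\|\mid x\in[f_n]_2\}$ for large $n$. We first check that $\eta_n\to0$. Otherwise, along a subsequence, there are $y_n\in[f_n]_2$ with $\|y_n^-\|>\eta>0$. By Lemma 2.1,
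$$\liminf_n\psi(y_n)\ge0\quad\text{for every }\psi\ge0\text{ in }\ell^\infty(I).\tag{4.6}$$
Passing to further subsequences, we may assume that $y_n$ converges coordinatewise to some $y\in X_+$, and that $\|y_n-y-b_n\|\to0$ for disjointly supported $b_n$. Then $\liminf\|b_n^-\|\ge\eta$. Let $\psi$ be the characteristic function of $\bigcup_{n\ge N}\operatorname{supp}b_n^-$, with $N$ so large that $\psi(y)<\eta/2$. Then $\limsup\psi(y_n)\le-\eta/2$, contradicting (4.6).

Now put $s_n=\max\{S([f_n]_2,\phi_n),0\}$, and suppose $s_n\to0$ along an infinite set $J$. Choose $\gamma\in I$ with $\gamma_n=2(s_n+\eta_n)+1/n$ for large $n\in J$. By (L), there are $x_n\in[f_n]_2$ converging to the unit vector $e_\gamma$. For large $n\in J$,
$$\phi_n(x_n)\ge\gamma_n/2-\eta_n>s_n,$$
a contradiction.

Hence there is $\delta\in(0,1)$ such that, for all large $n$, some $x_n\in[f_n]_2$ has $\phi_n(x_n)\ge\delta$. Then $x_n+\delta B\subseteq[g_n]_3$. So (2.2) holds with $\mu=3$ for large $n$, and it plainly holds at the limit. Lemma 2.2 gives $f_n+g_n\to f$.

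## 5. AN APPLICATION TO $\ell^1$ CONTROL

In the control problem of [13, Section 5], the admissible error signals form a set $C\cap M\neq\emptyset$. Here $C\subseteq\ell^1$ is closed and convex, and $M=\{e\mid Ae=b\}$ for a bounded linear operator $A$. The operator has finite rank in the single-input/single-output case, but may have infinite rank in multiblock problems. For a set $D$ approximating $C$, write
$$\operatorname{val}(D)=\inf\{\|e\|_1\mid e\in D\cap M\}.$$

**COROLLARY 5.1.**

1. *Suppose that $A$ has finite rank and $b\in\operatorname{ri}A(C)$. If $C_n\to C$ and $A(C_n)\subseteq\operatorname{aff}A(C)$ for all $n$, then $C_n\cap M\to C\cap M$ and $\operatorname{val}(C_n)\to\operatorname{val}(C)$.*
2. *If $A$ has infinite rank, then for every $e\in C\cap M$ there are polytopes $C_n\to C$ with $C_n\cap M\to\{e\}$ and $\operatorname{val}(C_n)\to\|e\|_1$.*

PROOF: Slice convergence of sets implies convergence of their distances from the origin [1], so only the intersections need attention. After a translation, Corollary 4.3 shows that the constant sequence $g_n=\delta_M$ is uniformly CEL exactly when $A$ has finite rank.

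In case 1, put $L=\operatorname{span}(A(C)-b)$. Then $\operatorname{cone}(C-M)=A^{-1}(L)$ is a closed subspace containing every $C_n-M$, and Theorem 4.1 applies. In case 2, apply Theorem 4.2 and Lemma 3.3 with $f=\delta_C$ and $k=\delta_{\{e\}}$. ∎

For $A$ of finite rank, the condition $b\in\operatorname{ri}A(C)$ follows from either of the two qualification conditions discussed in [13, Section 5]. For $A$ of infinite rank, no qualification condition makes all slice convergent approximations of $C$ give the correct limiting value, unless the norm is constant on $C\cap M$.
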